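# Every Target Update Is Necessary: The Minimax Optimality of Periodic Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target networks stabilize particular Q-learning algorithms, but could a better algorithm do without them? We study this question for streaming algorithms with black-box access to a smooth, Bellman-complete network with $d$ parameters, under the assumption that every Bellman regression is strongly convex and well conditioned. We prove that every algorithm that freezes at most $T$ targets has worst-case error at least $\gamma^T/(1-\gamma)$, unless it uses $2^{\Omega(d/(T+1))}$ samples. Periodic Q-learning approaches this error, including the constant, with polynomially many samples. It therefore uses the smallest possible number of target updates, and it is exponentially more sample efficient than every target-free algorithm in this model. The lower bound allows unlimited computation and per-sample derivatives of the network. Multi-step rollouts reduce the number of targets needed by at most a logarithmic factor.

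## 1 Introduction

Q-learning (Watkins and Dayan, 1992) learns to control an unknown system by regressing value estimates on labels computed from the same estimates. Deep Q-learning (Mnih et al., 2015) computes the labels with a frozen copy of the network, called the target network, and refreshes the copy from time to time. To explain why this helps, Lee and He (2020) analyzed *periodic Q-learning* (PQ-learning), treating each period as a strongly convex regression solved by stochastic gradient descent (SGD). In the tabular setting, they bounded the error after $T$ periods by a regression error plus a term of order $\gamma^T/(1-\gamma)$.

Later analyses showed that ordinary tabular Q-learning has guarantees at least as good (G. Li et al., 2024; Z. Li et al., 2022). Several practical methods now drop the target network (Elsayed et al., 2024; Gallici et al., 2025). The original question thus remains. Is a target network only a repair for one unstable update rule, or is it a resource that every algorithm needs?

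In this paper, we show that with nonlinear function approximation it is such a resource, and we determine how much of it is needed. Consider a finite discounted Markov decision process (DMDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with rewards in $[0,1]$, and put $H=1/(1-\gamma)$. Transitions $(s,a,r,s')$ arrive i.i.d., with $(s,a)$ drawn from a distribution $\mu$ of full support. A *network* is a family of functions $Q_\theta:\mathcal S\times\mathcal A\to[0,H]$ indexed by a box $\Theta\subset\mathbb R^d$. Algorithm 1 states PQ-learning in this setting, with $\Pi_\Theta$ the Euclidean projection.

> **Algorithm 1 (PQ-learning).** Choose $\theta_0\in\Theta$, a period length $N_0$ and step sizes $\beta_t$. For $k=0,\dots,T-1$:
>
> 1. Freeze the target $\theta_k$ and set $\theta_{k,0}=\theta_k$.
> 2. For $t=0,\dots,N_0-1$, draw a transition and set
> $$\theta_{k,t+1}=\Pi_\Theta\Big[\theta_{k,t}+\beta_t\big(r+\gamma\max_{a'}Q_{\theta_k}(s',a')-Q_{\theta_{k,t}}(s,a)\big)\nabla Q_{\theta_{k,t}}(s,a)\Big].$$
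> 3. Set $\theta_{k+1}=\theta_{k,N_0}$.
>
> Return $\theta_T$.

We keep the two properties on which the analysis of Lee and He rests: Bellman backups are representable, and each regression is strongly convex. We compare PQ-learning with all algorithms that evaluate the network on each fresh transition near one freely moving parameter and near at most $T$ frozen ones. Our main result is that, for fixed $\gamma$ and $T$ and growing $d$,
$$\inf_{\text{algorithms with }T\text{ targets}}\ \sup_{\text{problems}}\ \mathbb E\|Q_{\hat\theta}-Q^*\|_\infty\ \longrightarrow\ \frac{\gamma^T}{1-\gamma}.$$
This holds for every sample size between a fixed polynomial in $d$ and $2^{\Omega(d/(T+1))}$. Each target thus buys exactly one Bellman contraction in the worst case. With $T=0$, no algorithm improves on the trivial error $H$. Table 1 summarizes the results.

**Table 1.** Worst-case error, with the regularity constants polynomial in $d$.

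| Algorithm | Targets | Samples $N$ | Error |
|---|---|---|---|
| PQ-learning (Proposition 1) | $T$ | polynomial | $\le\gamma^TH+o(1)$ |
| Exhaustive search (Proposition 2) | $0$ | $2^{O(d\log d)}$ | any fixed $\varepsilon$ |
| **Any algorithm** (Theorem 1) | $T$ | up to $2^{\Omega(d/(T+1))}$ | $\ge\gamma^TH$ |
| **Any algorithm with rollouts** (Theorem 2) | $T$ | up to $2^{\Omega(d/(T+1))}$ | $\ge\gamma^{O(T\log(N(T+2)))}H$ |

**Related works.** Target networks have been analyzed for linear approximation by Lee and He (2019), Zhang et al. (2021), Z. Chen et al. (2022) and D. Lee (2026). Weissmann et al. (2026) optimize the periods of tabular PQ-learning. Closest to our setting, Fellows et al. (2023) show that long periods can stabilize nonlinear temporal-difference (TD) learning. Asadi et al. (2023) assume strongly convex regressions and prove convergence for every period when the dependence on the target is weak. These results, like the divergence examples of Baird (1995) and Tsitsiklis and Van Roy (1997), concern particular update rules. To our knowledge, no earlier result rules out all target-free replacements.

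Lower bounds on the rate of value iteration and TD learning are known for methods that satisfy a span condition (Goyal and Grand-Clément, 2023; J. Lee and Ryu, 2023; T. Li et al., 2023). They count every evaluation of the update operator. We impose no span condition and allow exponentially many updates between targets.

Our model localizes an idea of Sun et al. (2019), who define model-free algorithms by their access to states through a function class. The proof uses the query complexity of Brouwer fixed points (Hirsch et al., 1989; Babichenko, 2016), a smooth form of which was also used for min-max optimization by Bernasconi et al. (2026). Hidden vectors that must be found in sequence are familiar from parallel optimization (Nemirovski, 1994), and the rollout bound uses standard combination locks. The new ingredient is a mask that hides these vectors from any single parameter while keeping every regression strongly convex.

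## 2 Learning with Frozen Targets

The Bellman operator $(\mathbf TQ)(s,a)=r(s,a)+\gamma\,\mathbb E_{s'}\max_{a'}Q(s',a')$ is a $\gamma$-contraction in $\|\cdot\|_\infty$ with fixed point $Q^*$. Period $k$ of Algorithm 1 runs projected SGD on $\mathcal L(\cdot\,;\theta_k)$, where
$$\mathcal L(\theta;\bar\theta)=\tfrac12\,\mathbb E_\mu\big[(Q_\theta-\mathbf TQ_{\bar\theta})^2\big].$$
A *problem* consists of a DMDP, a distribution $\mu$ and a network.

**Definition 1.** For $M\ge1$, a problem is *$M$-regular* if the following hold.

- **(R1)** $\Theta\subset[-M,M]^d$, and each $\theta\mapsto Q_\theta(s,a)$ is $C^2$ with gradient and Hessian of $2$-norm at most $M$.
- **(R2)** There is a map $F:\Theta\to\Theta$ with $Q_{F(\theta)}=\mathbf TQ_\theta$ for all $\theta$.
- **(R3)** For some $c\ge1/M$, we have $cI\preceq\nabla_\theta^2\mathcal L(\theta;\bar\theta)\preceq2cI$ for all $\theta,\bar\theta\in\Theta$.

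These conditions exclude approximation error, local minima and ill-conditioning of the regressions as sources of difficulty.

The *window* of a point $\theta$ is the set $\{\theta'\in\Theta:\|\theta'-\theta\|_\infty\le\rho\}$.

**Definition 2.** A *$(T,N,\rho)$-learner* is a randomized algorithm with unlimited memory and computation. It is told $\mathcal S,\mathcal A,\gamma,\Theta,M,c$ and proceeds in rounds.

1. It may store new points of $\Theta$ as *targets*, at most $T$ in the whole run. It then chooses any *online point* in $\Theta$.
2. It receives a fresh transition $(s,a,r,s')$. It also receives $Q_{\theta'}(s,\cdot)$ and $Q_{\theta'}(s',\cdot)$ for every $\theta'$ in the window of the online point or of any stored target.

It has no other access to the network. After at most $N$ transitions it outputs $\hat\theta\in\Theta$.

A *rollout learner* instead receives a fresh state from the state marginal of $\mu$ in step 2. It then chooses actions adaptively for one or more steps. It sees the states, the rewards, and the network outputs on the windows at each visited state. The windows stay fixed during a round, and $N$ counts all transitions.

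PQ-learning with $T$ periods is a learner with $T$ targets. A window determines all derivatives at its center. Hence learners with $T=0$ include streaming Q-learning with any step sizes, momentum or preconditioner, residual gradients (Baird, 1995), nonlinear gradient TD (Maei et al., 2009) and Zap Q-learning (S. Chen et al., 2020). For $T\ge1$, a learner may use all its past targets at once.

We write $\pi_\theta$ for the greedy policy of $Q_\theta$, with ties broken toward the smallest action.

**Remark.** Both streaming and nonlinearity are needed for a lower bound against all algorithms. An algorithm that may revisit a transition can compute its label at $\bar\theta$ and later its gradient at $\theta$, which reproduces a target network. If the network is linear, one window determines $Q_{\theta'}(s,\cdot)$ for every $\theta'$, so a learner with $T=0$ can simulate Algorithm 1 internally.

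## 3 Main Results

We begin with two upper bounds. The first is the argument of Lee and He (2020), written for regular problems.

**Proposition 1 (PQ-learning).** *On an $M$-regular problem, Algorithm 1 with $\beta_t=1/(c(t+1))$ satisfies*
$$\mathbb E\|Q_{\theta_T}-Q^*\|_\infty\le\frac{\gamma^T}{1-\gamma}+\frac{H^2M^3}{\sqrt{N_0}}.$$

**Proposition 2 (Exhaustive search).** *For $\varepsilon\in(0,1]$, there is a learner with no targets that uses $(2dHM/\varepsilon)^{O(d)}$ samples and achieves $\|Q_{\hat\theta}-Q^*\|_\infty\le\varepsilon$ with probability at least $0.99$ on every $M$-regular problem.*

Our main theorem says that improving on the first term of Proposition 1 requires an exponential number of samples. In what follows, $b>0$, $C\ge1$ and $n_0$ are absolute constants.

**Theorem 1 (Lower Bound I).** *Let $\gamma\in(0,1)$, $T\ge0$ and $n\ge n_0$. Put*
$$d=(2T+3)n+1,\qquad M=H\gamma^{-2(T+1)}d^{C},\qquad\rho=d^{-C}.$$
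*For every $(T,N,\rho)$-learner with $N\le2^{bn}$, there is an $M$-regular problem with $d$ parameters and two actions on which, with probability at least $1-(T+1)^22^{-bn}$,*
$$\|Q_{\hat\theta}-Q^*\|_\infty\ge\frac{\gamma^T}{1-\gamma}\qquad\text{and}\qquad\|V^{\pi_{\hat\theta}}-V^*\|_\infty\ge\frac{\gamma^T}{1-\gamma}.$$

Combining Theorem 1 with Proposition 1 gives the exact minimax error. For the upper bound take $N_0=\lfloor N/T\rfloor$; when $T=0$, the bound $H$ is trivial.

**Corollary 1.** *Fix $\gamma$ and $T$, take $d,M,\rho$ as in Theorem 1, and let $M^7\le N\le2^{bn}$. As $n\to\infty$, the minimax value of $\mathbb E\|Q_{\hat\theta}-Q^*\|_\infty$, over $(T,N,\rho)$-learners and $M$-regular problems with $d$ parameters, tends to $\gamma^T/(1-\gamma)$.*

Reaching error below $\varepsilon$ with subexponentially many samples therefore requires more than $\ln(H/\varepsilon)/\ln\gamma^{-1}$ targets. For any smaller number of targets we have $\gamma^TH\ge\varepsilon$, and hence $M\le H^3d^C/(\gamma\varepsilon)^2$. On the same hard problems, PQ-learning with enough periods reaches error $\varepsilon$ with $\mathrm{poly}(d,H,1/\gamma,1/\varepsilon)$ samples.

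Multi-step returns might seem to offer many Bellman backups per target. The next result limits the gain.

**Theorem 2 (Lower Bound II).** *Let $\gamma,T,n,d$ be as in Theorem 1, and let $D\ge1$ be an integer. Put $M=H\gamma^{-2(T+1)D}(dD)^C$ and $\rho=(dD)^{-C}$. For every rollout $(T,N,\rho)$-learner with $N\le2^{bn}$, there is an $M$-regular problem with $d$ parameters and two actions on which both errors in Theorem 1 are at least $\gamma^{TD}/(1-\gamma)$, with probability at least*
$$1-(T+1)^22^{-bn}-96N(T+1)D\,2^{-D}.$$

The last term is small for some $D=O(\log(N(T+2)))$, so each target buys at most logarithmically many contractions. If $T=0$ and $D=n\le H$, then $M$ is polynomial in $d$ and $H$, and the error remains $H$ after exponentially many samples.

## 4 Technical Proofs

We prove Proposition 1, construct the hard problems, and then prove both theorems. The proofs of Lemmas 1–5 and of Proposition 2 are in the Appendix.

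### 4.1 Proof of Proposition 1

Fix a period $k$ and let $E_t=\mathbb E\|\theta_{k,t}-F(\theta_k)\|_2^2$. The stochastic gradient is unbiased and has norm at most $HM$. The true gradient vanishes at $F(\theta_k)$. By (R3) and the nonexpansiveness of $\Pi_\Theta$,
$$E_{t+1}\le\frac{t-1}{t+1}E_t+\frac{H^2M^2}{c^2(t+1)^2}.$$
Induction gives $E_t\le H^2M^2/(c^2t)$ for $t\ge1$. Hence $\mathbb E\|Q_{\theta_{k+1}}-\mathbf TQ_{\theta_k}\|_\infty\le HM^3/\sqrt{N_0}$, and
$$\mathbb E\|Q_{\theta_{k+1}}-Q^*\|_\infty\le\gamma\,\mathbb E\|Q_{\theta_k}-Q^*\|_\infty+HM^3/\sqrt{N_0}.$$
Iterating from $\|Q_{\theta_0}-Q^*\|_\infty\le H$ proves the claim. ∎

### 4.2 The hard problems

We design the map $F$ first and then build a DMDP whose Bellman operator realizes it. The map advances a counter by one. The counter can pass checkpoint $j$ only if the parameter contains a random key $m_j$, and $F$ writes that key just before the checkpoint. Iterating $F$ thus collects the keys one at a time.

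The label computed at $\theta$ shows an entry of the next key only after multiplication by a random sign. To learn that sign, the learner must evaluate the same transition near $F(\theta)$. A new target makes this possible. Without one, the learner needs a parameter close to its own image, and we arrange that finding one solves a Brouwer problem.

We use the following result of Babichenko (2016); see also Rubinstein (2016, Section 4.2). The original is stronger, having absolute constants in place of $n$ and $1/n$.

**Fact.** *There is $b_0>0$ such that the following holds for all large $n$. Suppose a randomized algorithm queries values of a map $G_0:[0,1]^n\to[0,1]^n$ that is $n$-Lipschitz in $\|\cdot\|_\infty$. If, for every such map, it finds $u$ with $\|G_0(u)-u\|_\infty\le1/n$ with probability at least $2/3$, then it makes at least $2^{b_0n}$ queries in the worst case.*

Call such a point $u$ *nearly fixed*. Fix a map $G_0$ as in the Fact and keys $m_0,\dots,m_J\in\{\pm1\}^n$, where
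$$J=T+1,\qquad K=JD,\qquad\bar K=K+1.$$
For Theorem 1 take $D=1$. We write "poly" for a bound of the form $(nK)^{C'}$ with $C'$ absolute. Note that $nK\le dD$. Let $\varphi$ be the nondecreasing $C^2$ step function that equals $0$ on $(-\infty,0]$, $6t^5-15t^4+10t^3$ on $[0,1]$, and $1$ on $[1,\infty)$.

**Lemma 1 (Smoothing).** *There is a $C^2$ map $G:[0,1]^n\to[0,1]^n$ with $\|G(u)-G_0(u)\|_\infty\le1/(16n)$ for all $u$ and with derivatives up to order two bounded by a polynomial in $n$. Its restriction to any $\ell_\infty$-ball of radius $\eta=1/(64n^2(n+1))$ is determined by $n+1$ queries to $G_0$.*

**The parameters.** For a scale $\alpha\in(0,1]$ chosen in Lemma 4, let
$$\theta=(u,v,y_1,\dots,y_J,z_1,\dots,z_J)\in\Theta=[0,1]^n\times[0,\bar K]\times[-1,1]^{nJ}\times[-\alpha,\alpha]^{nJ}.$$
The scalar $v$ is the counter. The block $z_j$ will hold key $j$. The block $y_j$ will hold a copy of key $j-1$, which serves to make old targets useless.

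Put $\xi=1/(6J)$ and define the checkpoints $t_j=(j-1)(D+3\xi)$ for $1\le j\le J+1$. Thus $t_{J+1}=K+\frac12$. Define ramps, gates and a final switch by
$$\varphi_{j,k}(t)=\varphi\Big(\frac{t-t_j}{\xi}-k\Big),\qquad\chi_j(w)=\varphi\Big(\frac{2\langle w,m_j\rangle}{n}-1\Big),\qquad\zeta(t)=\varphi(2(t-K)-1).$$
For $u\in[0,1]^n$ and $t\ge0$, let $\Gamma(u,t)\in\Theta$ be the point
$$\Gamma(u,t)=\Big((1-\zeta(t))u,\ \ t+(\bar K-t)\zeta(t),\ \ \big(\varphi_{j,0}(t)\,m_{j-1}\big)_{j=1}^J,\ \ \big(\alpha\varphi_{j,1}(t)\,m_j\big)_{j=1}^J\Big).\tag{1}$$
Its first two blocks are $(u,t)$ when $t\le K+\frac12$. When $t\ge\bar K$ it equals a constant point, which we call $\theta^*$. Now set
$$\ell(\theta)=v\prod_{j=1}^J\Big(1-\varphi_{j,2}(v)\big(1-\chi_j(z_j/\alpha)\big)\Big),\tag{2}$$
$$U(\theta)=u+\varphi\big(2(v-\ell(\theta))\big)\,(G(u)-u),\qquad F(\theta)=\Gamma\big(U(\theta),\ell(\theta)+1\big).\tag{3}$$
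So $\ell(\theta)$ is the counter, reset to zero if a required key is absent.

**Lemma 2 (Iterates).**

1. *For $k\ge1$, $F^k(\theta)=\Gamma(U(\theta),\ell(\theta)+k)$. In particular, $F^{K+1}\equiv\theta^*$ and $F(\theta^*)=\theta^*$.*
2. *If $1\le j\le J$ and $\chi_j(z_j/\alpha)=0$, then $\ell(\theta)+D\le t_{j+1}$.*

**The mask.** Let $\Sigma$ be the family of functions $\sigma(\theta)=1-(1-A(u))(1-B(v))$, where

- $A(u)$ is $\varphi(4nu_q-\iota)$ or $1-\varphi(4nu_q-\iota)$, for integers $1\le q\le n$ and $0\le\iota<4n$;
- $B(v)=\varphi(8v-\iota')$, for an integer $0\le\iota'\le8\bar K+1$.

This family has at most poly members.

**Lemma 3 (Separation).** *Let $\rho\le\eta$, and suppose that the $u$-block of $\theta$ is not nearly fixed. Then some $\sigma\in\Sigma$, chosen independently of the keys, satisfies $\sigma(\theta')=0$ for every $\theta'$ in the window of $\theta$, and $\sigma(F^k\theta')=1$ for every such $\theta'$ and every $k\ge1$ with $\ell(\theta')+k\le K+\frac12$.*

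A *feature* is a function $f:\Theta\to[0,1]$ indexed by $q\in\{0,\dots,d\}$, $\psi\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$ and $\omega\in\{0,1\}^\Sigma$. We distinguish features by their indices. For $q=0$, let $f(\theta)=\zeta(v)$. For $q\ge1$, write $\theta^q$ for the $q$-th coordinate of $\theta$ and let
$$f(\theta)=\frac12+\frac{\theta^q}{2\bar K}\cos\big(\psi+\Phi_{q,\omega}(\theta)\big),\qquad
\Phi_{q,\omega}(\theta)=\begin{cases}\pi\,\chi_{j-1}(y_j)\sum_{\sigma\in\Sigma}\omega_\sigma\sigma(\theta)&\text{if }q\text{ lies in block }z_j,\\0&\text{otherwise.}\end{cases}\tag{4}$$

**The DMDP.** The actions are $0$ and $1$. Let $x=(x_0,\dots,x_{\bar K})$ be a list of binary words of length $K$. A word $\nu$ is *live* if it is a prefix of some $x_g$, written $\nu\preceq x_g$. Put $w_g(v)=\varphi(3-4|v-g|)$ and
$$W_\nu(\theta)=\max_{g:\,\nu\preceq x_g}w_g(v)=1-\prod_{g:\,\nu\preceq x_g}(1-w_g(v)),$$
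where an empty maximum is zero. The two expressions agree because at most one $w_g(v)$ lies strictly between $0$ and $1$. Thus $W_\nu$ is $C^2$. Moreover, $W_\emptyset=1$ and $W_\nu=\max_aW_{\nu a}$ for $|\nu|<K$.

A state consists of a feature $f$, a list $x$, a *node*, and a *tag* in $\{0,1\}^n$. The node is a root $\circ$, a live word, or a sink $\dagger$. A transition preserves $(f,x)$, draws a fresh uniform tag, and changes the node as follows.

- The root moves to the empty word.
- A word $\nu$ with $|\nu|<K$ moves under action $a$ to $\nu a$ if that word is live, and to $\dagger$ otherwise.
- Words of length $K$ and the sink are absorbing.

A transition that ends at a word $\nu$ of length $K$ pays $(fW_\nu)(\theta^*)$. All other rewards are zero. The *depth* of a word is $k=|\nu|+1$. Suppressing $f$, $x$ and the tag, the network is
$$\begin{aligned}Q_\theta(\circ,a)&=\gamma^KH\,f(\theta),&\qquad Q_\theta(\nu,a)&=\gamma^{K-k}H\,(fW_{\nu a})(F^k\theta)&&(k\le K),\\Q_\theta(\dagger,a)&=0,&Q_\theta(\nu,a)&=H\,(fW_\nu)(\theta^*)&&(k=K+1).\end{aligned}\tag{5}$$
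With probability $1-p$, the distribution $\mu$ draws a uniform root state with $q\ge1$ and a uniform action. With probability $p$ it draws a uniform state-action pair.

**Lemma 4 (Regularity).** *There are $\alpha=1/\mathrm{poly}$, $p=\gamma^{2K}/\mathrm{poly}$ and $c$, none depending on $G_0$ or the keys, for which the problem is $M$-regular with $M=H\gamma^{-2K}\mathrm{poly}$. Moreover, $Q^*=Q_{\theta^*}$ and $\|\nabla\ell\|_1\le\mathrm{poly}$.*

Choose $C$ so large that the value of $M$ in the theorems exceeds that in Lemma 4, that $\rho\le\min\{\eta,\alpha/4\}$, and that $|\ell(\theta')-\ell(\theta)|\le\frac12$ on the window of any $\theta$.

Say that a point *misses* key $j\ge1$ if $\langle z_j,m_j\rangle\le\alpha n/4$ and, when $j<J$, also $\langle y_{j+1},m_j\rangle\le n/4$. Consider a round with $i\le T$ stored targets. Call a key sequence *admissible* if the online point misses every key $j>i$ and each target misses every key $j\ge i$. The *view* of a round consists of its actions, rewards and network outputs, without the identities of the states.

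**Lemma 5 (Masking).** *Fix a round with $i$ stored targets whose online $u$-block is not nearly fixed. Let $m$ and $m'$ be admissible key sequences that agree on keys $0,\dots,i$. For a single transition, the view has the same law under $m$ and $m'$. For a rollout with any rule that chooses actions from the view so far, the two laws are within total variation distance $(K+2)2^{5-D}$.*

### 4.3 Proof of Theorems 1 and 2

Fix a learner. Draw the keys independently and uniformly, and name the states by a uniformly random bijection onto $\{1,\dots,|\mathcal S|\}$. Nothing that the learner is told in advance depends on $G_0$ or the keys.

*State names.* The learner sees at most $2N$ states. Their tags are distinct except with probability $2N^22^{-n}$. Until a tag repeats, the names are a uniform sample without replacement, independent of the views. At this cost in probability, we may let the learner generate the names itself, so that it receives only views.

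*A simulation.* We run the learner in a simulated environment that has query access to $G_0$. The simulator reads $m_0$ at the start, and reads $m_i$ only after the $i$-th target has been stored. In a round with $i$ stored targets it does the following.

1. It queries $G_0$ at the online $u$-block. If this point is nearly fixed, it stops and *succeeds*.
2. Otherwise, it takes the lexicographically first admissible sequence $m'$ that begins with $m_0,\dots,m_i$. It aborts if there is none.
3. It generates the view from the problem with keys $m'$.

By Lemma 2 and (5), step 3 needs $G$ only on the $u$-projections of the windows. By Lemma 1, the whole simulation makes at most $R=N(T+1)(n+2)$ queries.

If its success probability were at least $\delta$ for every $G_0$, then $\lceil2/\delta\rceil\le3/\delta$ independent repetitions would succeed with probability above $2/3$. The Fact would then give $\delta\le3R2^{-b_0n}$. We may therefore fix a map $G_0$ on which the simulation succeeds with probability at most $4R2^{-b_0n}$.

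*Guessing keys.* Say that a *hit* occurs if a point chosen in the simulation while $i$ targets are stored fails to miss a true key $m_j$ with $j>i$. The point may be an online point, the next target, or the output. Such keys have not been read, so they are uniform given the history. For any $w\in[-1,1]^n$, Hoeffding's inequality gives $\mathbb P[\langle w,m_j\rangle>n/4]\le e^{-n/32}$. Hence
$$\mathbb P[\text{hit}]\le2(T+1)(N+T+1)e^{-n/32}.$$

*Coupling.* Until a hit occurs, the true keys are admissible. Indeed, target number $i'\le i$ was chosen when $i'-1$ targets were stored, so it misses all keys $j\ge i'$. In particular, the simulation does not abort before a hit. Until a hit or a success, Lemma 5 lets us couple the real and simulated views round by round. Thus the real output equals the simulated output and misses key $J=T+1$, except with probability
$$2N^22^{-n}+4R\,2^{-b_0n}+2(T+1)(N+T+1)e^{-n/32}.\tag{6}$$
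For rollouts we must add $N(K+2)2^{5-D}\le96N(T+1)D\,2^{-D}$. With $b=\min\{b_0/3,1/100\}$ and $n_0$ large, (6) is at most $(T+1)^22^{-bn}$.

*The error.* Suppose that $\hat\theta$ misses key $J$. By Lemma 2, $\ell(\hat\theta)+D\le K+\frac12$, so the feature $\zeta(v)$ vanishes at $F^D\hat\theta$. It equals $1$ at $\theta^*$. Consider a state with this feature, with $x_{\bar K}=1^K$, and with node $\nu=1^{D-1}$. By (5),
$$Q_{\hat\theta}(\nu,0)=Q_{\hat\theta}(\nu,1)=0,\qquad Q^*(\nu,0)=0,\qquad Q^*(\nu,1)=\gamma^{K-D}H=\gamma^{TD}H.$$
The greedy policy takes action $0$ and has value zero at this state. (The mirror state, with zeros in place of ones, defeats the opposite tie rule.) Both errors are therefore at least $\gamma^{TD}H$. Averaging over the keys and the names gives a single problem with the stated probability. ∎

## 5 Discussions

The term $\gamma^T/(1-\gamma)$ in the analysis of PQ-learning is the exact minimax error for streaming algorithms with $T$ targets and a subexponential sample budget. Freezing a target reduces a Bellman backup to a convex regression. Making further progress without a new target can be as hard as finding a Brouwer fixed point. Gradient noise is not the cause. The expected update is determined by the law of the view, so the proof of Theorem 1 is unchanged if each round also reveals it exactly.

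The result is a worst-case statement about algorithms that treat the network as a black box. The hard network is specially designed and contains a map $G_0$ that need not have a small description. The theorems rule out a general-purpose replacement for target networks, but not one that exploits a particular architecture or revisits stored transitions. They also leave open the on-policy case, the best dependence of the sample exponent on $T$, and whether rollouts can realize the logarithmic saving that Theorem 2 permits.

## References

- K. Asadi, S. Sabach, Y. Liu, O. Gottesman and R. Fakoor. TD convergence: An optimization perspective. *NeurIPS*, 2023.
- Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 63(4), 2016.
- L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
- M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
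- S. Chen, A. Devraj, F. Lu, A. Bušić and S. Meyn. Zap Q-learning with nonlinear function approximation. *NeurIPS*, 2020.
- Z. Chen, J. P. Clarke and S. T. Maguluri. Target network and truncation overcome the deadly triad in Q-learning. arXiv:2203.02628, 2022.
- M. Elsayed, G. Vasan and A. R. Mahmood. Streaming deep reinforcement learning finally works. arXiv preprint, 2024.
- M. Fellows, M. Smith and S. Whiteson. Why target networks stabilise temporal difference methods. *ICML*, 2023.
- M. Gallici et al. Simplifying deep temporal difference learning. *ICLR*, 2025.
- V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 71(2), 2023.
- M. Hirsch, C. Papadimitriou and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4), 1989.
- D. Lee. Target updates may stabilize linear Q-learning: Periodic and soft dynamics. arXiv:2606.02645, 2026.
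- D. Lee and N. He. Target-based temporal-difference learning. *ICML*, 2019.
- D. Lee and N. He. Periodic Q-learning. *L4DC*, 2020. arXiv:2002.09795.
- J. Lee and E. Ryu. Accelerating value iteration with anchoring. *NeurIPS*, 2023.
- G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72(1), 2024.
- T. Li, G. Lan and A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. *SIAM Journal on Mathematics of Data Science*, 2023.
- Z. Li, T. Xu and Y. Yu. A note on target Q-learning for solving finite MDPs with a generative oracle. arXiv:2203.11489, 2022.
- H. Maei, C. Szepesvári, S. Bhatnagar, D. Precup, D. Silver and R. Sutton. Convergent temporal-difference learning with arbitrary smooth function approximation. *NeurIPS*, 2009.
- V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 518, 2015.
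- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016. arXiv:1606.04550.
- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.
- J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5), 1997.
- C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8, 1992.
- S. Weissmann, T. Aach, B. Wille, S. Kassing and L. Döring. The role of target update frequencies in Q-learning. arXiv:2602.03911, 2026.
- S. Zhang, H. Yao and S. Whiteson. Breaking the deadly triad with a target network. *ICML*, 2021.

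# Appendix

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

We use the classical covering by $n+1$ shifted grids. Let $h=1/(8n^2)=8\eta(n+1)$ and $Z_j=h\mathbb Z+8\eta j$ for $0\le j\le n$. Define
$$\tau_j(u)=\prod_{q=1}^n\varphi\Big(\frac{\operatorname{dist}(u_q,Z_j)}{\eta}-1\Big),\qquad\lambda_j=\tau_j\prod_{i<j}(1-\tau_i).$$
Each factor of $\tau_j$ is constant near the kinks of the distance function. These functions are therefore $C^2$, with derivatives polynomial in $n$.

Each of the $n$ coordinates of $u$ is within $2\eta$ of at most one of the $n+1$ grids. So some $\tau_j(u)$ equals $1$, and $\sum_j\lambda_j=1-\prod_j(1-\tau_j)=1$.

Let $o_j(u)$ be the center of the cell of grid $j$ containing $u$, clipped to $[0,1]^n$. Put
$$G(u)=\sum_{j=0}^n\lambda_j(u)\,G_0(o_j(u)).$$
Since $\lambda_j$ vanishes within $\eta$ of the cell boundaries, $G$ is $C^2$ and has the stated derivative bounds. Also $\|G(u)-G_0(u)\|_\infty\le nh/2=1/(16n)$.

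Two points with $\lambda_j>0$ in different cells of grid $j$ are more than $2\eta$ apart. A ball of radius $\eta$ therefore involves at most one value of $G_0$ for each $j$. ∎

### A.2 Proof of Lemma 2

Let $\theta=\Gamma(u,t)$ have counter $v$. If $v\le t_j+2\xi$, the $j$-th factor in (2) equals $1$. Otherwise $t>t_j+2\xi$, because either $t=v$ or $t>K+\frac12$. Then $z_j=\alpha m_j$, and the factor again equals $1$. Hence $\ell(\theta)=v$, and (3) gives
$$F(\Gamma(u,t))=\Gamma\big((1-\zeta(t))u,\ v+1\big).$$
If $t\le K+\frac12$, the right side is $\Gamma(u,t+1)$. If $t>K+\frac12$, then $v>K+\frac12$, and both the right side and $\Gamma(u,t+1)$ equal $\theta^*$. Part 1 follows by induction.

For part 2, either $\ell(\theta)\le v\le t_j+3\xi$, or the $j$-th factor in (2) vanishes. In both cases $\ell(\theta)+D\le t_j+3\xi+D=t_{j+1}$. ∎

### A.3 Proof of Lemma 3

Choose $q$ with $|G_0(u)_q-u_q|>1/n$. For $\theta'$ in the window,
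$$|u'_q-u_q|\le\frac1{8n},\qquad|G(u')_q-G_0(u)_q|\le\frac1{16n}+n\rho\le\frac1{8n}.$$
The two ranges are separated by a gap longer than $3/(4n)$. The gap contains an interval $[\iota/(4n),(\iota+1)/(4n)]\subset[0,1]$. So one of the listed functions $A$ has $A(u')=0$ and $A(G(u'))=1$ throughout the window.

Take $B$ with $\iota'=\lceil8v\rceil+1$. It equals $0$ up to $v+\frac18$ and $1$ from $v+\frac38$ onward. Since $\rho\le\frac18$, the resulting $\sigma$ vanishes on the window.

If $\ell(\theta')+k\le K+\frac12$, the first two blocks of $F^k\theta'$ are $U(\theta')$ and $\ell(\theta')+k$. When $v'-\ell(\theta')\ge\frac12$, we have $U(\theta')=G(u')$, so $A=1$ there. Otherwise $\ell(\theta')+k>v'+\frac12\ge v+\frac38$, so $B=1$ there. In either case $\sigma(F^k\theta')=1$. ∎

### A.4 Proof of Lemma 4

*Completeness.* Since $f\ge0$, a word $\nu$ of depth $k\le K$ satisfies
$$\max_aQ_\theta(\nu,a)=\gamma^{K-k}H\,(fW_\nu)(F^k\theta).$$
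Together with $W_\emptyset=1$, this gives $\mathbf TQ_\theta=Q_{F(\theta)}$ at roots and at depths below $K$. For a move to the sink, both sides are zero.

A move that ends at a word $\nu$ of length $K$ has backup $(1+\gamma H)(fW_\nu)(\theta^*)=H(fW_\nu)(\theta^*)$. This agrees with (5) at $F(\theta)$, because $F^{K+1}\equiv\theta^*$. Thus (R2) holds, and $F(\theta^*)=\theta^*$ gives $Q_{\theta^*}=Q^*$.

*The loss on roots.* Fix $\bar\theta$ and let $\tilde\theta=F(\bar\theta)$. For real $\phi,\phi'$ we have $\mathbb E_\psi[\cos(\psi+\phi)\cos(\psi+\phi')]=\frac12\cos(\phi-\phi')$. Hence the loss under the first component of $\mu$ is
$$\mathcal L_0(\theta)=\frac{c_0}{2}\Big(\|\theta-\tilde\theta\|_2^2+\mathcal R(\theta)\Big),\qquad c_0=\frac{\gamma^{2K}H^2}{8\bar K^2d},$$
where
$$\mathcal R(\theta)=2\sum_{q\text{ in a }z\text{-block}}\theta^q\tilde\theta^q\;\mathbb E_\omega\big[1-\cos\big(\Phi_{q,\omega}(\theta)-\Phi_{q,\omega}(\tilde\theta)\big)\big].$$
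The phases depend only on $(u,v,y)$. Their derivatives up to order two are at most poly, uniformly in $\alpha$. Every term of $\mathcal R$ contains a constant factor $\tilde\theta^q$ of absolute value at most $\alpha$. So $\|\nabla^2\mathcal R\|_2\le\alpha\,\mathrm{poly}$. Choose $\alpha=1/\mathrm{poly}$ so that this is at most $1/5$. Then $\|\nabla^2\mathcal L_0-c_0I\|_2\le c_0/10$.

*Derivatives.* With $\alpha$ fixed, the maps $\ell,U,\Gamma,f,W_\nu$ have derivatives up to order two bounded by poly. By Lemma 2, each output in (5) is a composition of a bounded number of these maps, whatever its depth. So its gradient and Hessian have norm at most $H\,\mathrm{poly}$, which gives (R1).

*The full loss.* Each squared residual therefore has Hessian of norm at most $H^2\mathrm{poly}$. Hence $\|\nabla^2\mathcal L-\nabla^2\mathcal L_0\|_2\le pH^2\mathrm{poly}$. Choose $p=\gamma^{2K}/\mathrm{poly}$ so that this is at most $c_0/10$. Then
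$$0.8c_0I\preceq\nabla^2\mathcal L\preceq1.2c_0I,$$
and (R3) holds with $c=0.8c_0\ge\gamma^{2K}/\mathrm{poly}$. ∎

### A.5 Proof of Lemma 5

*Step 1: dependence on the keys.* If a point misses key $j$, then $\chi_j(z_j/\alpha)$ and, for $j<J$, $\chi_j(y_{j+1})$ vanish on its window, since $\rho\le\alpha/4$. The keys enter $\ell$, $U$ and the features only through these gates. So on all windows these functions are the same under $m$ and $m'$.

For $\theta'$ in a window and $k\ge1$, call $t=\ell(\theta')+k$ the *level* of the pair $(\theta',k)$. By Lemma 2, $F^k\theta'=\Gamma(U(\theta'),t)$, with the same arguments under both key sequences.

The first two blocks of $\Gamma(u,t)$ do not depend on the keys. Neither does the gate value $\chi_{j-1}(y_j)=\varphi(2\varphi_{j,0}(t)-1)$ at that point. Hence the phases and the functions $W_\nu$ at $\Gamma(u,t)$ do not depend on the keys.

Call a coordinate $q$ *discordant* if (1) writes into it a key entry on which $m$ and $m'$ differ. Passing from $m$ to $m'$ changes the sign of $f(\Gamma(u,t))-\frac12$ when $q$ is discordant, and leaves $f(\Gamma(u,t))$ unchanged otherwise. A discordant coordinate lies in $z_{i+1}$, or in $y_j$ or $z_j$ with $j\ge i+2$.

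*Step 2: a coupling.* Let $\sigma$ be given by Lemma 3 for the online point. Match each initial state under $m$ with an initial state under $m'$ as follows.

- (a) If $q$ is not discordant, keep the state.
- (b) If $q$ is discordant and the node is not the root, replace $\psi$ by $\psi+\pi$ modulo $2\pi$.
- (c) If $q$ is discordant, the node is the root, and $q$ lies in $z_{i+1}$, flip the bit $\omega_\sigma$.
- (d) In the remaining case, keep the state.

This map is an involution that preserves $\mu$. In case (a), the two views agree for every action sequence. The same holds in case (b), because away from the root the outputs and rewards use $f$ only at points $\Gamma(u,t)$, where the two sign changes cancel.

Consider cases (c) and (d). The flip in (c) changes the phase by $\pm\pi\chi_i(y_{i+1})\sigma$. This vanishes on the online window, where $\sigma=0$. It also vanishes on the target windows, because the targets miss key $i$. So in both cases the outputs at the root agree.

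Call $(\theta',k)$ *safe* if its level is at most $t_{i+1}$, or if $\theta'$ is in the online window and its level is at most $t_{i+2}$. We claim that the two values of $f(F^k\theta')$ agree at every safe pair.

- In case (d), coordinate $q$ of $\Gamma$ is zero at levels up to $t_{i+2}$, so both values are $\frac12$.
- In case (c), both values are $\frac12$ at levels up to $t_{i+1}+\xi$. At a safe pair of higher level, $\theta'$ is in the online window and the level is at most $t_{i+2}\le K+\frac12$. At $F^k\theta'$ we then have $y_{i+1}=m_i$ and $\sigma=1$. The phase changes by $\pm\pi$, which cancels the change in the key entry.

By Lemma 2 and admissibility,
$$\ell+D\le t_{i+2}\ \text{ on the online window},\qquad\ell+D\le t_{i+1}\ \text{ on the target windows}.\tag{7}$$
Thus every pair with $k\le D$ is safe. A single transition from a root pays zero and involves only $k=1$. This proves the first assertion.

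*Step 3: rollouts.* Say that a rollout from a root *escapes* if its actions at depths $1,\dots,D$ form a prefix of some $x_g$ with $g>t_{i+1}-1$. The coupled views agree until these actions have been chosen.

Suppose that there is no escape. Then every factor $W_\nu$ that occurs in a later output or reward vanishes when the counter is at least $t_{i+1}$. In particular, it vanishes at all unsafe pairs and at $\theta^*$. So the coupled views agree throughout the rollout. It remains to bound the probability of escape.

Conditional on starting at a root, the words $x_g$ are independent and uniform, and they are independent of $f$. Fix $g>t_{i+1}-1$, and let $\theta$ be the online point. Call a depth $k\in\{1,\dots,D-2\}$ *blind* if $|\ell(\theta)+k-g|\ge\frac54$. At least $D-5$ depths are blind, and they are determined before the rollout starts.

At a blind depth, $w_g(\ell(\theta')+k)=0$ for every $\theta'$ in every window. On the online window this follows from $|\ell(\theta')-\ell(\theta)|\le\frac12$. On a target window, (7) gives $\ell(\theta')+k\le t_{i+1}-2<g-1$.

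Hence the view available when the action at a blind depth $k$ is chosen depends on $x_g$ only through its first $k-1$ letters. Given these letters, the other words, $f$ and the learner's coins, that action matches the $k$-th letter with probability $\frac12$. The probability of matching all $D$ letters is therefore at most $2^{5-D}$. A union bound over the $K+2$ words completes the proof. ∎

## B Proof of Proposition 2

Let $\Delta(\theta)=\nabla_\theta\mathcal L(\theta;\bar\theta)|_{\bar\theta=\theta}$. One round with online point $\theta$ gives an unbiased estimate of $\Delta(\theta)$ of norm at most $HM$. By (R3), $\|\Delta(\theta)\|_2\ge c\|\theta-F(\theta)\|_2$. Hence
$$\|Q_\theta-Q^*\|_\infty\le H\|Q_\theta-\mathbf TQ_\theta\|_\infty\le HM^2\|\Delta(\theta)\|_2.$$
Since $\Theta$ is compact, the sequence $F^k(\theta)$ has a limit point $\theta^*$, and $Q_{\theta^*}=Q^*$. Moreover,
$$\|\Delta(\theta)\|_2\le M\|Q_\theta-\mathbf TQ_\theta\|_\infty\le2M^2\|\theta-\theta^*\|_2.$$

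Take a Euclidean net of $\Theta$ of radius $\varepsilon/(4HM^4)$ and size $(2dHM/\varepsilon)^{O(d)}$. Estimate $\Delta$ at every net point to accuracy $\varepsilon/(4HM^2)$. By Hoeffding's inequality and a union bound, $\mathrm{poly}(d,H,M,1/\varepsilon)$ samples per point suffice with overall probability $0.99$. The net point whose estimate has the smallest norm then satisfies $\|\Delta\|_2\le\varepsilon/(HM^2)$, so its error is at most $\varepsilon$. ∎
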